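# How Long Can a Sample Be Reused? A Sharp Dimension-Free Condition for Stochastic Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Armijo gradient method, monotone or nonmonotone, is analyzed for minimizing an expectation of smooth, possibly nonconvex functions on a Hilbert space. Sample points are reused according to a predetermined schedule with nondecreasing sizes $n_i\to\infty$. Bounded runs converge with zero upper density if, for every $c>0$, the share of the sample older than $c\log n_i$ iterations tends to zero on average. This condition is also necessary for convergence on all problems, provided that each point is used in consecutive iterations or that $n_i$ grows at least like a power of $i$. For cumulative samples the threshold is $\log n_i\asymp\sqrt i$. Geometric growth suffices, while every polynomial schedule fails on a problem in $\ell^2$ whose objective is a multiple of $\|x\|^2$. Under global smoothness and noise bounds, and in the worst case over the dimension, the best cumulative schedule needs $\exp\big(\Theta(\delta^{-1}\sqrt{\log(1/\delta)})\big)$ sample points to reach gradient norm $\delta$. Fresh samples need $O(\delta^{-4})$. The lower bound for a budget of $n$ points holds in dimension $O(n\log(n/\delta))$.

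*Mathematics Subject Classification.* Primary 90C15; Secondary 90C30, 90C60

*Keywords.* zero upper density convergence, sample average approximation, cumulative sampling, nonmonotone line search

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in X} f(x),\qquad f(x)=E(g(x,\omega)), \tag{1}$$

where $X$ is a separable real Hilbert space and the functions $g(\cdot,\omega)$ are smooth but need not be convex. Given independent copies $\omega_1,\omega_2,\dots$ of $\omega$, a variable sample method replaces $f$ in iteration $i$ by

$$G_i(x)=\frac1{n_i}\sum_{j\in S_i} g(x,\omega_j),\qquad n_i=|S_i|. \tag{2}$$

The index sets $S_i$ determine both the size of each sample and how much of it has been used before. One can draw a fresh sample in every iteration, keep a sample for a stage of several iterations as in retrospective approximation [15], or take cumulative samples $S_i=\{1,\dots,n_i\}$, see [10]. Reuse is attractive whenever sample points are expensive. A common choice for the sizes is geometric growth [5].

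For fresh samples, Wardi [20] proved that the Armijo gradient method converges with zero upper density as soon as $n_i\to\infty$. Krejić and Lončar [11] extended this result to the nonmonotone rule of Li and Fukushima [13]. A recent line search analysis with fresh samples is given in [19]. With reuse, the iterate depends on the current sample, and the usual tool is a uniform law of large numbers on compact sets, as in [18]. That tool does not distinguish one pattern of reuse from another. It also requires sample sizes that grow with the dimension, and it fails on balls of an infinite-dimensional space [7, 17]. We ask which schedules work regardless of the dimension.

The closest earlier results come from learning theory. Algorithmic stability gives dimension-free bounds on the sampling error [4, 9], including the error in gradients [12]. It has been applied to the reuse of a batch for convex losses [1] and within proximal subproblems [21]. In the other direction, gradient descent on a fixed sample can overfit nonsmooth convex losses [2, 14, 16]. We borrow several ideas from this work. Our convergence proof combines the replacement argument of [4] with a count of possible step sequences, in the spirit of [6]. Our examples use directions favored by the sample but not by the population, as in [7, 17]. They also record the sample in the iterate, as in [14, 16].

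The main contribution is an exact condition on the schedule. Roughly, a point in a sample of size $n$ may be reused for $o(\log n)$ iterations after its first use, and no longer. Theorem 3.3 proves sufficiency for bounded runs and all predetermined schedules with nondecreasing sizes $n_i\to\infty$. Theorem 4.1 proves necessity in $\ell^2$, already for convex quadratic $f$, if points are used in consecutive iterations or the sizes grow at least polynomially. For cumulative samples, $\log n_i/\sqrt i\to\infty$ is therefore necessary, and it is sufficient if the divergence is monotone. Finally, Theorem 5.1 determines the dimension-free sample complexity of cumulative sampling under global bounds, up to a constant in the exponent. It is exponentially larger than that of fresh sampling. The lower bound is finite-dimensional and applies to plain gradient descent with a step below the inverse Lipschitz constant. Throughout, the search direction is the exact negative gradient of (2).

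## 2. Preliminaries

Logarithms are natural, and iterations are numbered from $0$. We use the notion of convergence from [11, 20].

**Definition 2.1.** *The upper density of a set $J$ of integers is $ud(J)=\limsup_{T\to\infty}|J\cap[1,T]|/T$. An algorithm converges with zero upper density if, with probability 1, either $\{x_i\}$ is unbounded or $\nabla f(x_i)\to0$ outside some set of indices of upper density zero.*

**Definition 2.2.** *A schedule is a deterministic sequence of finite nonempty sets $S_i\subset\mathbb N$ whose sizes $n_i$ are nondecreasing. It is fresh if the sets are disjoint, cumulative if $S_i=\{1,\dots,n_i\}$, and consecutive if $\{i:j\in S_i\}$ is an interval for every $j$.*

Fresh samples, cumulative samples, retrospective stages and sliding windows are all consecutive. Let $b(j)=\min\{i:j\in S_i\}$, and let $\mathcal F_t$ be generated by the $\omega_j$ with $b(j)<t$. Given $c>0$, an index $j\in S_i$ is called *old at iteration $i$* if $i-b(j)>c\log n_i$. The share of old indices is

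$$\rho_i(c)=\frac1{n_i}\big|\{j\in S_i:\ i-b(j)>c\log n_i\}\big|.$$

**Condition 2.3.** *For every $c>0$,*

$$\lim_{T\to\infty}\frac1T\sum_{i<T}\rho_i(c)=0 .$$

For a cumulative schedule, with the convention $n_u=0$ for $u<0$,

$$\rho_i(c)=\frac{n_{i-k_i}}{n_i},\qquad k_i=\lfloor c\log n_i\rfloor+1. \tag{3}$$

In $\mathbb R^p$ the following smoothness assumptions are slightly weaker than those of [11].

**Assumption A1.** *The points $\omega_j$ are independent and distributed as $\omega$. Each $g(\cdot,\omega)$ is Fréchet differentiable, and $g$ and $\nabla g$ are measurable in $\omega$.*

**Assumption A2.** *On every bounded set, $g$ and $\nabla g$ are bounded and $\nabla g(\cdot,\omega)$ is Lipschitz continuous, uniformly in $\omega$.*

It follows that $\nabla f=E(\nabla g(\cdot,\omega))$. For quantitative statements we use the class $\mathcal P(K)$ of problems that satisfy A1–A2 and, for all $x,x',\omega$,

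$$\|\nabla g(x,\omega)-\nabla g(x',\omega)\|\le K\|x-x'\|,\qquad \|\nabla g(x,\omega)-\nabla f(x)\|\le K,\qquad f(x_0)-\inf f\le K .$$

Two elementary constructions will be needed for the examples. The first one reads off which coordinates of a vector are large.

**Lemma 2.4.** *There is an absolute constant $C_0\ge1$ with the following property. For every $N\in\mathbb N$ and $r>0$ there is a smooth map $\Theta=(\Theta_v)_{v\subset\{1,\dots,N\}}$ on $\mathbb R^N$, with nonnegative components, such that*

$$\|\Theta(y)\|=1,\qquad \|D\Theta(y)[e]\|\le C_0\|e\|/r,\qquad \|D^2\Theta(y)[e,e]\|\le C_0\|e\|^2/r^2,$$

*and $\Theta_v(y)\ne0$ only if $\{l:y_l\ge2r\}\subset v\subset\{l:y_l>r\}$.*

*Proof.* Let $T(a)=\bigotimes_{l=1}^N(\cos a_l,\sin a_l)$, so that $T_v(a)=\prod_{l\in v}\sin a_l\prod_{l\notin v}\cos a_l$. The vectors $T$, $\partial_lT$ and $\partial_k\partial_lT$ with $k<l$ are orthonormal, and $\partial_l^2T=-T$. Hence $\|DT[e]\|=\|e\|$ and $\|D^2T[e,e]\|\le\sqrt3\|e\|^2$. Fix a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Put $\Theta(y)=T(a)$ with $a_l=\vartheta(y_l/r)$. The bounds follow from the chain rule and $\sum_le_l^4\le\|e\|^4$. □

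Define $\psi:\mathbb R\to[0,1]$ by $\psi(0)=0$ and $\psi'(z)=\max\{0,\min\{z,2-z\}\}$. Thus $\psi=1$ on $[2,\infty)$.

**Lemma 2.5.** *Let $D$ be nonempty, closed and convex, with projection $\Pi$, and let $\Psi_{D,r}(x)=\psi(\operatorname{dist}(x,D)/r)$. The gradient of $\Psi_{D,r}$ is $r^{-2}$-Lipschitz and has norm at most $1/r$. It is a nonnegative multiple of $x-\Pi x$, and it vanishes if $x\in D$ or $\operatorname{dist}(x,D)\ge2r$.*

*Proof.* The gradient equals $r^{-1}V((x-\Pi x)/r)$, where $V(e)=\psi'(\|e\|)e/\|e\|$ and $V(0)=0$. Both $V$ and $x\mapsto x-\Pi x$ are 1-Lipschitz. □

We also use two known facts, in which $C$ is an absolute constant.

- **(F1)** For $n\ge1$, $N\ge2$ and $p\ge Cn\log N$ there are $a_1,\dots,a_N\in\mathbb R^p$ such that $\frac12\|e\|\le\|\sum_le_la_l\|\le2\|e\|$ whenever $e$ has at most $2n$ nonzero entries, [3].
- **(F2)** For $H\ge2$ and $p\ge C\log H$ there are $H$ unit vectors in $\mathbb R^p$ with pairwise inner products at most $1/6$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

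## 3. The Nonmonotone Line Search Method with Sample Reuse

The method is the gradient version of the algorithm in [11], run on an arbitrary schedule. Let $\epsilon_i\ge0$ and $\sum_i\epsilon_i<\infty$. The choice $\epsilon_i=0$ gives the monotone rule.

**Algorithm 3.1.** *Input:* $x_0\in X$, a schedule $\{S_i\}$, $\{\epsilon_i\}$, and $\alpha,\beta\in(0,1)$.

**Step 0.** Put $i=0$.

**Step 1.** Generate those $\omega_j$, $j\in S_i$, that have not been used before.

**Step 2.** Compute $h_i=\nabla G_i(x_i)$.

**Step 3.** Let $\tau_i$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ for which

$$G_i(x_i-\tau h_i)-G_i(x_i)\le-\alpha\tau\|h_i\|^2+\epsilon_i. \tag{4}$$

Put $x_{i+1}=x_i-\tau_ih_i$, increase $i$ by one and return to Step 1.

For problems in $\mathcal P(K)$, the letter $C$ denotes constants that depend only on $K$, $\alpha$, $\beta$ and $\sum_i\epsilon_i$.

**Lemma 3.2.** *Consider a problem in $\mathcal P(K)$. Choose deterministic integers $0\le t(i)\le i$, and let $o_i$ be the share of indices $j\in S_i$ with $b(j)<t(i)$. There are a constant $\Lambda=\Lambda(K,\alpha,\beta)>1$ and $\mathcal F_{i+1}$-measurable variables $Z_i\in[0,2K^2]$ such that, for all $i$ and $T$,*

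$$E(Z_i\mid\mathcal F_{t(i)})\le\frac{\Lambda^{i-t(i)+1}}{n_{t(i)}},\qquad \sum_{i<T}\|\nabla f(x_i)\|^2\le C\Big(1+\sum_{i<T}(o_i^2+Z_i)\Big). \tag{5}$$

*Proof.* Inequality (4) holds for every $\tau\le2(1-\alpha)/K$. So all steps lie in a finite set $\mathcal T=\{1,\beta,\dots,\beta^{\bar k}\}$ that depends only on $K,\alpha,\beta$. Put

$$e_i^2=\|(\nabla G_i-\nabla f)(x_i)\|^2+\int_0^1\|(\nabla G_i-\nabla f)(x_i-s\tau_ih_i)\|^2\,ds\le2K^2 .$$

Integrating $\nabla(f-G_i)$ along the step and using (4), we get

$$f(x_{i+1})-f(x_i)\le-\alpha\tau_i\|h_i\|^2+\tau_i\|h_i\|e_i+\epsilon_i\le-\frac{\alpha\beta^{\bar k}}2\|h_i\|^2+\frac{e_i^2}{2\alpha}+\epsilon_i .$$

Moreover, $\|\nabla f(x_i)\|^2\le2\|h_i\|^2+2e_i^2$. Summation gives the second inequality in (5) with $Z_i=\max\{0,e_i^2-4K^2o_i^2\}$.

To prove the first one, write $t=t(i)$ and $k=i-t+1$, and condition on $\mathcal F_t$. Then $x_t$ is fixed, while the points with $b(j)\ge t$ remain independent copies of $\omega$. The accepted steps depend discontinuously on the sample, so we first prescribe them. For $\theta=(\theta_t,\dots,\theta_i)\in\mathcal T^k$ and $s\in[0,1]$ define

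$$z_t=x_t,\qquad z_{u+1}=z_u-\theta_u\nabla G_u(z_u)\quad(t\le u<i),\qquad z=z_i-s\theta_i\nabla G_i(z_i).$$

Changing one $\omega_j$ with $b(j)\ge t$ changes each $\nabla G_u$, $u\ge t$, by at most $2K/n_t$. Each step of the recursion is $(1+K)$-Lipschitz. Hence $z$ changes by at most $\Delta=2(1+K)^k/n_t$.

The function $\xi=\nabla g-\nabla f$ is bounded by $K$ and is $2K$-Lipschitz in $x$. Set

$$W(\theta,s)=\frac1{n_i}\sum_{j\in S_i,\ b(j)\ge t}\xi(z,\omega_j).$$

For two distinct indices $j,l$ in this sum, let $z'$ be computed with independent copies in place of $\omega_j$ and $\omega_l$. Then $\langle\xi(z',\omega_j),\xi(z',\omega_l)\rangle$ has conditional mean zero. Since $\|z-z'\|\le2\Delta$, it differs from $\langle\xi(z,\omega_j),\xi(z,\omega_l)\rangle$ by at most $8K^2\Delta$. Therefore

$$E(\|W(\theta,s)\|^2\mid\mathcal F_t)\le\frac{K^2}{n_i}+8K^2\Delta\le\frac{17K^2(1+K)^k}{n_t}.$$

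The actual steps form one of the sequences $\theta$, and the indices with $b(j)<t$ contribute at most $Ko_i$ to the gradient error. Thus

$$Z_i\le2\sum_{\theta\in\mathcal T^k}\Big(\|W(\theta,0)\|^2+\int_0^1\|W(\theta,s)\|^2ds\Big),$$

and the claim follows with $\Lambda=(1+68K^2)(1+K)|\mathcal T|$. □

**Theorem 3.3.** *Assume that A1–A2 hold and $n_i\to\infty$. Under Condition 2.3, Algorithm 3.1 converges with zero upper density. If*

$$\sum_i\big(\rho_i(c)^2+n_i^{-1/2}\big)<\infty\quad\text{for every }c>0, \tag{6}$$

*then, with probability 1, every bounded run satisfies $\nabla f(x_i)\to0$. For problems in $\mathcal P(K)$ both conclusions hold without the restriction to bounded runs.*

*Proof.* Consider first a problem in $\mathcal P(K)$, and put $c_0=1/(6\log\Lambda)$. Let $t(i)$ be the smallest $t\ge0$ such that $t\ge i-c_0\log n_i$ and $n_t\ge n_i^{2/3}$. An index $j\in S_i$ with $b(j)<t(i)$ is either old, or was first used in one of at most $c_0\log n_i$ samples of size less than $n_i^{2/3}$. So $o_i\le\rho_i(c_0)+c_0n_i^{-1/3}\log n_i$, and Lemma 3.2 gives

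$$E(Z_i\mid\mathcal F_{t(i)})\le\Lambda n_i^{-1/2},\qquad \sum_{i<T}\|\nabla f(x_i)\|^2\le C\Big(1+\sum_{i<T}\big(\rho_i(c_0)^2+n_i^{-1/2}+Z_i\big)\Big). \tag{7}$$

Under (6), the series $\sum_i\|\nabla f(x_i)\|^2$ has finite expectation. This proves the second assertion.

For the first, let $Y_i=Z_i-E(Z_i\mid\mathcal F_{t(i)})$. If $u<t(i)$, then $Y_u$ is $\mathcal F_{t(i)}$-measurable and $E(Y_uY_i)=0$. For the remaining $u\le i$ we have $|E(Y_uY_i)|\le Cn_i^{-1/2}$. Hence

$$E\Big(\sum_{i<T}Y_i\Big)^2\le C\sum_{i<T}(1+c_0\log n_i)\,n_i^{-1/2}\le CT .$$

Chebyshev's inequality and the Borel–Cantelli lemma give $T^{-1}\sum_{i<T}Y_i\to0$ almost surely along the squares $T$. As the $Y_i$ are bounded, this holds along all $T$. By (7) and Condition 2.3,

$$\frac1T\sum_{i<T}\|\nabla f(x_i)\|^2\to0\quad\text{almost surely}.$$

A nonnegative sequence whose averages tend to zero tends to zero outside a set of density zero.

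Now assume only A1–A2, and fix an integer $R$. On the event $\sup_i\|x_i\|\le R$, all trial points lie in a deterministic ball. Multiply $g$ by a smooth radial cutoff with bounded support that equals 1 near this ball. The new problem belongs to some $\mathcal P(K)$, and the two runs coincide on the event. Taking the union over $R$ completes the proof. □

## 4. Necessity of the Condition

**Theorem 4.1.** *Let $n_i\to\infty$. Suppose that the schedule is consecutive, or that $i\le n_i^a$ for some $a>0$ and all large $i$. If Condition 2.3 fails, there is a problem on $\ell^2$ satisfying A1–A2, with $g(\cdot,\omega)\in C^2$, that has the following properties for $\mu=(1-\alpha)/2$.*

1. *The objective is a convex quadratic with unique minimizer $x_0$. For a consecutive schedule, $f(x)=\frac\mu2\|x-x_0\|^2$.*
2. *For every realization of the sample, the iterates of Algorithm 3.1 are bounded and $\|\nabla f(x_i)\|>\mu$ on a set of positive upper density.*

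In the example, each sample point carries labels. One group of variables records the labels that have been used. A weak coupling then gives a push of size $n^{-O(1)}$ to a second group, in directions along which the points with those labels have negative curvature. If these points keep being used, the push grows to unit size in $O(\log n)$ iterations.

*Proof.* We may assume $x_0=0$. Since Condition 2.3 fails, there are $c,\rho,d>0$ such that $I=\{i:\rho_i(c)\ge\rho\}$ has upper density $4d$. Put $a=0$ if the schedule is consecutive. Choose $\lambda>2/\rho$ such that

$$d\log(\lambda\rho/2)\ge2\big(\log4+(3a+5)/c\big), \tag{8}$$

and let $R=(2\lambda+1)/\mu$.

*The problem.* For $m\ge1$ set

$$\mu_m=\mu2^{-am},\qquad \eta_m=\mu_m2^{-m},\qquad r_m=\frac{\eta_m2^{-m}}8,\qquad \gamma_m=\frac{\eta_mr_m^2}{3C_0R}=\frac{\mu^32^{-(3a+5)m}}{192C_0R}.$$

Let $T_m$ be the number of iterations with $n_i\le2^m$. These iterations use at most $M_m=2^mT_m$ sample points. Choose an integer $N_m$ so large that, with $\zeta_m=M_m/N_m$,

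$$\lambda\zeta_m\le\frac\mu2,\qquad 2T_m(1+\lambda)^{2T_m}\zeta_m\le1,\qquad \frac{\eta_m}{N_m}\le\frac{\mu_mr_m}2. \tag{9}$$

The space consists of square summable sequences $x=(y^m,w^m)_{m\ge1}$. Here $y^m\in\mathbb R^{N_m}$, and $w^m$ has one coordinate $w^m_v$ for each $v\subset\{1,\dots,N_m\}$ with $|v|\le M_m$. Write $w=(w^m)_m$. Let $\Theta^m$ be the map of Lemma 2.4 for $N_m$ and $r_m$, with the components $|v|>M_m$ deleted.

A sample point is a sequence $\omega=(\ell_m)_m$ of independent labels, where $\ell_m$ is uniform on $\{1,\dots,N_m\}$. Let $P_\omega$ be the projection onto the coordinates $w^m_v$ with $\ell_m\in v$. Its mean $\bar P$ is diagonal, with entries $|v|/N_m\le\zeta_m$. Define

$$U(x,\omega)=\lambda\sqrt{1+\|P_\omega w\|^2}+\sum_m\Big(\eta_my^m_{\ell_m}+\gamma_m\langle P_\omega w^m,\Theta^m(y^m)\rangle\Big),$$

$$g(x,\omega)=\frac\mu2\|w\|^2+\sum_m\frac{\mu_m}2\|y^m\|^2-U(x,\omega)+E(U(x,\cdot)).$$

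Then $f$ is the displayed quadratic part, and $\|\nabla f(x)\|\ge\mu\|w\|$. By Lemma 2.4 the series converges in $C^2$ on bounded sets, uniformly in $\omega$. The square root has uniformly bounded derivatives of orders one to three. So $g(\cdot,\omega)\in C^2$ and A1–A2 hold.

*All steps equal one.* On the convex set $\Gamma=\{\|w\|\le R\}$, the term $\gamma_m\langle(P_\omega-\bar P)w^m,\Theta^m(y^m)\rangle$ has Hessian of norm at most

$$\gamma_m(C_0R/r_m^2+2C_0/r_m)\le\eta_m.$$

Its gradient in $y^m$ has norm at most $\gamma_mC_0R/r_m\le\mu_mr_m/2$. The Hessian of $\sqrt{1+\|P_\omega w\|^2}$ lies between $0$ and $P_\omega$. Hence the Hessian of $g$ on $\Gamma$ is bounded above by

$$\mu+\lambda\sup_m\zeta_m+\sum_m\eta_m\le3\mu\le2(1-\alpha).$$

A unit gradient step takes $w$ to a vector of norm at most $(1-\mu)\|w\|+2\lambda+1$, so it preserves $\Gamma$. By induction, $x_i\in\Gamma$ and (4) holds with $\tau=1$ for all $i$. Also $\|y^m_{i+1}\|\le(1-\mu_m)\|y^m_i\|+3\eta_m$, which gives $\|y_i^m\|\le3\cdot2^{-m}$. The iterates are therefore bounded.

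For a fixed $m$, let $\phi_i(v)$ be the share of $j\in S_i$ whose $m$th label lies in $v$. The iteration reads

$$y^m_{i+1,l}=(1-\mu_m)y^m_{i,l}+\eta_m\phi_i(\{l\})+e_{i,l},\qquad |e_{i,l}|\le\mu_mr_m, \tag{10}$$

$$w^m_{i+1,v}=A_{i,v}w^m_{i,v}+\gamma_m\Big(\phi_i(v)-\frac{|v|}{N_m}\Big)\Theta^m_v(y^m_i). \tag{11}$$

Differentiating the square root and using $1-\mu-\lambda\zeta_m\ge1/4$, we see that the multipliers satisfy

$$\frac14+\frac{\lambda\phi_i(v)}{\sqrt{1+\|w_i\|^2}}\le A_{i,v}\le1+\lambda. \tag{12}$$

*Growth in a window.* Let $I'=\{i\in I:\|w_i\|\le1\}$. Take a large $t\in I'$ and put

$$k=\lfloor c\log n_t\rfloor+1,\qquad J_t=\{t,\dots,t+k-1\},\qquad q=|I'\cap J_t|.$$

We claim that $q\le dk$. Let $m$ be the least positive integer with $n_t\le2^m$. Since $S_t$ contains an old index, $k\le t$, and so $t+k\le2t<2T_m$.

Let $O$ be the set of indices that are old at some $u\in J_t$. Each $j\in O$ satisfies $b(j)<u-c\log n_u\le t$. If the schedule is consecutive, it follows that $j\in S_{t-1}$. Otherwise $j$ was used before iteration $t$, and $(1-\mu_m)^t\ge1-t\mu_m\ge1/2$ because $t\le2^{am}$. The errors in (10) accumulate to at most $r_m$. So in both cases the $m$th label $l$ of $\omega_j$ satisfies

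$$y^m_{t,l}\ge\tfrac12\eta_m2^{-m}-r_m=3r_m.$$

A label that has not appeared before iteration $t$ satisfies $y^m_{t,l}\le r_m$, and at most $M_m$ labels have appeared. By Lemma 2.4, $\Theta^m(y^m_t)$ is a unit vector supported on sets $v$ that contain the labels of all indices in $O$. For such $v$ we have $\phi_u(v)\ge\rho$ whenever $u\in I\cap J_t$. By (12), $A_{u,v}\ge\lambda\rho/2$ whenever $u\in I'\cap J_t$.

Now expand $w^m_{t+k}$ by (11), starting from $w_0^m=0$. By (9) and (12), the terms that contain $-|v|/N_m$ add up to a vector of norm at most 1. All other terms are nonnegative. Keeping only the one created in iteration $t$, we obtain

$$R+1\ge\gamma_m\,\rho\,4^{-k}(\lambda\rho/2)^{q-1}.$$

Since $m\log2\le\log2+k/c$, this implies

$$(q-1)\log(\lambda\rho/2)\le k\big(\log4+(3a+5)/c\big)+C',$$

where $C'$ does not depend on $t$. As $k\to\infty$ with $t$, the claim follows from (8).

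*Conclusion.* Cover the large elements of $I'\cap[1,T]$ by disjoint windows $J_t$, each starting at the first element not yet covered. These windows lie in $[1,2T]$, so $ud(I')\le2d$. Hence $ud(I\setminus I')\ge2d$, and $\|\nabla f(x_i)\|>\mu$ on $I\setminus I'$. □

Call a schedule *safe* if Algorithm 3.1 converges with zero upper density on every problem satisfying A1–A2, in every separable Hilbert space.

**Corollary 4.2.** *Let $n_i\to\infty$.*

1. *A schedule that is consecutive, or whose sizes grow at least like a positive power of $i$, is safe if and only if it satisfies Condition 2.3.*
2. *A cumulative schedule can be safe only if $\log n_i/\sqrt i\to\infty$. It is safe if $n_i=\lceil\exp(a_i\sqrt i)\rceil$ with $0<a_i\uparrow\infty$. If in addition $a_i^2/\log i\to\infty$, as for geometric growth, then $\nabla f(x_i)\to0$ almost surely on bounded runs.*
3. *Suppose that stage $m$ draws a fresh sample of size $\nu_m$ and keeps it for $L_m$ iterations. The schedule is safe if $L_m/\log\nu_m\to0$, and is not safe if $\liminf L_m/\log\nu_m>0$.*

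*Proof.* Part 1 combines Theorems 3.3 and 4.1.

For part 2, suppose that $\log n_T\le B\sqrt T$ for infinitely many $T$. For such a $T$, sufficiently large, put $k=\lfloor B\sqrt T\rfloor+1$. Then

$$\sum_{i=k}^T\log\frac{n_i}{n_{i-k}}\le k\log n_T\le2B^2T.$$

At most $T/2$ of these nonnegative terms exceed $4B^2$. By (3), $\rho_i(1)\ge e^{-4B^2}$ for at least $T/2-k$ indices $i\le T$, so Condition 2.3 fails. Conversely, for $k_i\le i$ we have

$$a_i\sqrt i-a_{i-k_i}\sqrt{i-k_i}\ge\frac{a_ik_i}{2\sqrt i}\ge\frac{ca_i^2}2.$$

Thus $\rho_i(c)\le2\exp(-ca_i^2/2)$, which gives Condition 2.3, and also (6) when $a_i^2/\log i\to\infty$.

In part 3, the first hypothesis gives $\rho_i(c)=0$ for all large $i$. Under the second, for small $c$ we have $\rho_i(c)=1$ on at least half of every late stage. □

## 5. Complexity Results

We now count the sample points needed to reach a given accuracy. For $0<\delta<1$ write

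$$H(\delta)=\delta^{-1}\sqrt{\log(1/\delta)}.$$

We say that $x_i$ is *computed from at most $n$ points* if $|S_0\cup\dots\cup S_{i-1}|\le n$. In this section the sample sizes need not tend to infinity.

**Theorem 5.1.** *Fix $K>0$, $\alpha$, $\beta$ and $\{\epsilon_i\}$. There are $c_1,C_1,\delta_0>0$ such that the following statements hold for Algorithm 3.1 and $0<\delta\le\delta_0$.*

1. *There is a fresh schedule such that, for every problem in $\mathcal P(K)$, with probability at least $9/10$ some iterate computed from at most $C_1\delta^{-4}$ points satisfies $\|\nabla f(x_i)\|\le\delta$.*
2. *There is a cumulative schedule, independent of $\delta$, for which the same holds with $\exp(C_1H(\delta))$ points.*
3. *Take any cumulative schedule, any integer $n$ with $2\le n\le\exp(c_1H(\delta))$, and any $p\ge C_1n\log(n/\delta)$. There is a problem in $\mathcal P(K)$ on $\mathbb R^p$ such that, with probability at least $1-\delta$, every iterate computed from at most $n$ points satisfies $\|\nabla f(x_i)\|>\delta$. In this problem $\nabla g$ is 1-Lipschitz and all steps equal one.*

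Part 1 is the usual rate of stochastic gradient methods [8] and is included for comparison.

*Proof of parts 1 and 2.* For fresh samples of size $\lceil\delta^{-2}\rceil$, Lemma 3.2 with $t(i)=i$ gives

$$E\sum_{i<T}\|\nabla f(x_i)\|^2\le C(1+T\delta^2).$$

Multiplying the sample size by a large constant divides the term $T\delta^2$ by that constant. Part 1 then follows from Markov's inequality, with $T$ a large multiple of $\delta^{-2}$.

For part 2, take $c_0$ from (7), and put $\varphi(t)=\sqrt{(2/c_0)\,t\log t}$ and $n_i=\lceil e^{\varphi(i+2)}\rceil$. Let $t=i+2$, and let $k=k_i$ be as in (3) with $c=c_0$. Then $k\ge c_0\varphi(t)$. If $k\le i$, we have

$$\varphi(t)-\varphi(t-k)\ge\frac{\varphi(t)^2-\varphi(t-k)^2}{2\varphi(t)}\ge\frac{k\log t}{c_0\varphi(t)}\ge\log t .$$

Hence $\rho_i(c_0)\le2/(i+2)$ for all $i$, and (7) gives $E\sum_{i\ge0}\|\nabla f(x_i)\|^2\le C$. With probability at least $9/10$, one of the first $T=\lceil10C\delta^{-2}\rceil$ iterates has gradient norm at most $\delta$. Finally, $\log n_T=O(H(\delta))$. □

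For part 3 we add a variable that must travel down a gentle slope for about $\delta^{-2}$ iterations. Sample points that have been recorded for $O(\log n)$ iterations create ripples that stop this motion, as long as they form a share of order $\sqrt\delta$ of the sample. So each enlargement of the sample by a factor $\delta^{-1/2}$ yields only $O(\log n)$ useful iterations.

*Proof of part 3.* Assume $x_0=0$, $c_1\le1$, and that $\delta$ is small. Put

$$\kappa=\frac{\min\{K,1-\alpha\}}{50},\qquad \eta=\frac{4\delta}\kappa,\qquad \sigma=\sqrt\eta\le\frac14,\qquad r=\frac{\kappa\sigma}{10n},\qquad N=\Big\lceil\frac{n^2}\delta\Big\rceil .$$

Only iterations with $n_i\le n$ are considered below. Divide them into blocks $m=1,\dots,M$. Block $m$ starts at iteration $t_m$ with sample size $\nu_m=n_{t_m}$, and lasts as long as $n_i\le\nu_m/(2\sigma)$. Then $\sum_m\nu_m\le2n$ and, for small $\delta$,

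$$M\le1+\frac{3\log n}{\log(1/\delta)}\le\frac1\eta. \tag{13}$$

*The problem.* A sample point is a label $\ell$, uniform on $\{1,\dots,N\}$. The variables are $x=(s,y,w)$, where $s\in\mathbb R$ and $w=(w^1,\dots,w^M)$.

In the space of $y$ take vectors $a_1,\dots,a_N$ from (F1). For each set $v$ of at most $n$ labels let

$$Y_v=\Big\{\sum_{l\in v}e_la_l:\ \kappa/n\le e_l\le1\Big\},\qquad Y_\emptyset=\{0\}.$$

These sets are compact and convex. By (F1), any two of them are at distance at least $\kappa/(2n)\ge5r$.

In the space of $w^m$ use (F2) to choose a unit vector $z_v$ for each set $v$ of $\nu_m$ labels, with pairwise inner products at most $1/6$. Let $\mathcal V$ be the family of all these sets, for $m=1,\dots,M$, and put

$$D_\ell=\{w:\ \langle z_v,w\rangle\le\sigma/2\ \text{ for all }v\in\mathcal V\text{ with }\ell\in v\}.$$

The total dimension is $O(n\log N)=O(n\log(n/\delta))$. Any further coordinates are left unused. Define

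$$\begin{aligned}\frac{g(x,\ell)}\kappa={}&-\psi\big(\tfrac12+\eta s\big)+\tfrac12\|y-a_\ell\|^2-\sigma^2\sum_{m}\psi\big(\|w^m\|/\sigma\big)\\&-r^2\sum_{v\in\mathcal V}\big(1-\Psi_{Y_v,r}(y)\big)\,\psi\big(1+\langle z_v,w\rangle/r\big)-\sigma^2\big(1+\cos(s/\sigma)\big)\Psi_{D_\ell,\sigma/4}(w).\end{aligned}$$

The summands of the fourth term have disjoint supports. By Lemma 2.5 and the product rule, the gradients of the five terms have Lipschitz constants at most $1,1,1,4$ and $41$. Hence $\nabla g$ is $50\kappa$-Lipschitz, and (4) always accepts the unit step. The parts of $\nabla g$ that depend on $\ell$ have norm at most $11\kappa$, so $\|\nabla g-\nabla f\|\le22\kappa$. Also $g(0,\ell)\le2\kappa$, and $g\ge-5\kappa$ by (13). Thus the problem belongs to $\mathcal P(K)$.

The labels $\ell_1,\dots,\ell_n$ of the first $n$ points are distinct with probability at least $1-n^2/N\ge1-\delta$. We work on this event, and write $v_m=\{\ell_1,\dots,\ell_{\nu_m}\}$.

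*The variable $y$.* The $y$-gradient of the fourth term vanishes on every set $Y_v$. By induction,

$$y_{i+1}=(1-\kappa)y_i+\frac\kappa{n_i}\sum_{j\le n_i}a_{\ell_j}\in Y_{\{\ell_1,\dots,\ell_{n_i}\}} .$$

*The variable $w$.* We show by induction that $w^m=q_mz_{v_m}$ with $0\le q_m\le3\sigma$. At such a point, $\langle z_v,w\rangle\le\sigma/2$ for every $v\in\mathcal V$ other than $v_1,\dots,v_M$. This remains true when any of the $q_m$ is reduced to $\sigma/2$. So the projection $\Pi_\ell$ onto $D_\ell$ satisfies

$$w-\Pi_\ell w=\sum_{m:\ \ell\in v_m}\max\{0,q_m-\sigma/2\}\,z_{v_m}. \tag{14}$$

A step therefore moves $w^m$ only along $z_{v_m}$. It increases $q_m$ by

$$\kappa\sigma\psi'(q_m/\sigma)+\kappa r\,\psi'(1+q_m/r)\,\mathbf 1\{y\in Y_{v_m}\}+\chi_m,$$

where $\chi_m$ comes from the fifth term. By Lemma 2.5 and (14), $0\le\chi_m\le8\kappa\sigma$, and $\chi_m=0$ unless $\sigma/2<q_m<\sigma$. The whole increment lies in $[0,\sigma]$ and vanishes when $q_m\ge2\sigma$. This completes the induction.

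We have $q_m=0$ up to iteration $t_m+1$, when $y$ first belongs to $Y_{v_m}$. The next value is $q_m=\kappa r$. After that, $q_m$ grows by a factor of at least $1+\kappa$ in each iteration until it reaches $\sigma$. Since $\sigma/(\kappa r)=10n/\kappa^2$, we have $q_m\ge\sigma$ for all $i\ge t_m+C\log n$. By (14), $\Psi_{D_\ell,\sigma/4}(w_i)=1$ for these $i$ and all $\ell\in v_m$.

Put

$$\phi_i=\frac1{n_i}\sum_{j\le n_i}\Psi_{D_{\ell_j},\sigma/4}(w_i)\in[0,1],$$

and call iteration $i$ *free* if $\phi_i<2\sigma$. In block $m$ we have $\nu_m/n_i\ge2\sigma$, so each block has at most $C\log n$ free iterations. By (13) and $\log n\le c_1H(\delta)$, their total number is at most

$$C\log n\Big(1+\frac{3\log n}{\log(1/\delta)}\Big)\le C(c_1+3c_1^2)\,\delta^{-2}<\frac1{7\eta^2}, \tag{15}$$

provided that $c_1$ is small enough.

*The variable $s$.* We have

$$s_{i+1}=s_i+\kappa\eta\,\psi'\big(\tfrac12+\eta s_i\big)-\kappa\sigma\phi_i\sin(s_i/\sigma).$$

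The right-hand side is increasing in $s_i$ and positive at $0$, so $s_i\ge0$. Every increment is at most $\sigma$.

Consider the maximal intervals on which $\sin(s/\sigma)\ge1/2$. Each has length greater than $2\sigma$. While $s_i$ lies in one of them, the increment is at most $\kappa(\eta-\sigma\phi_i/2)$. This is at most $\eta$, and it is nonpositive unless the iteration is free. To cross such an interval from left to right, the sequence must therefore spend at least $\sigma/\eta$ free iterations inside it. For small $\delta$, the range $[0,1/\eta]$ contains at least $1/(7\sigma\eta)$ of these intervals. By (15), $s_i$ never leaves $[0,1/\eta]$.

On this range $\psi'(\frac12+\eta s)\ge\frac12$. By (14), $\Psi_{D_\ell,\sigma/4}(w_i)$ is nonzero for at most $n$ of the $N$ labels. Consequently every iterate computed from at most $n$ points satisfies

$$\frac{\partial f}{\partial s}(x_i)\le-\frac{\kappa\eta}2+\kappa\sigma\frac nN<-2\delta+\delta=-\delta. \qquad\square$$

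The sample functions in both examples are nonconvex, and the examples depend on the schedule. They give no lower bounds for convex sample functions or for schedules chosen adaptively from the data. Necessity of Condition 2.3 also remains open for schedules that are neither consecutive nor of at least polynomial growth.
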